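# A SHORT PROOF OF ALEXANDER'S INEQUALITY FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract.* A short proof is given of Alexander's (1984) exponential bound for the supremum of an empirical process. The observations are independent but need not be identically distributed, and the index set is a suitably measurable VC graph class of $[0,1]$-valued functions. The bound says that a tail exponent which is valid for single functions, and satisfies a homogeneity condition, is retained by the supremum up to a factor $1-\varepsilon$ once the deviation passes an explicit threshold. The only tools are Sauer's lemma and the inequalities of Chebyshev, Hoeffding and Bennett.

*Key words and phrases.* Empirical process, exponential bound, Vapnik–Červonenkis class, resampling, chaining.

## 1. Introduction.

Consider independent random variables $X_1,\dots,X_n$ in a measurable space $(X,\mathscr A)$, and a class $\mathscr F$ of measurable functions $0\le f\le1$ on $X$. The empirical process is

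$$\nu_n(f):=n^{-1/2}\sum_{i=1}^n\big(f(X_i)-Ef(X_i)\big).$$

How much heavier can the tail of $\sup_{\mathscr F}|\nu_n(f)|$ be than that of a single $|\nu_n(f)|$?

Alexander (1984) posed this question for all the usual tail bounds at once. Let $\Psi$ consist of the functions $\psi(M,n,\alpha)$, defined for $M,\alpha>0$ and $n\ge1$, with two properties. First,

$$\mathbb P[|\nu_n(f)|>M]\le2\exp(-\psi(M,n,\alpha))\tag{1.1}$$

whenever $0\le f\le 1$ and the $X_i$ are independent with $n^{-1}\sum_i\operatorname{var}f(X_i)\le\alpha$. Second,

$$\psi(M,n,\alpha)\ge\psi(\theta M,n,\rho\alpha)\ge\theta^2\rho^{-1}\psi(M,n,\alpha)\qquad(0<\theta\le1\le\rho).\tag{1.2}$$

Note that (1.2) forces $\psi\ge0$, and that the maximum of two members of $\Psi$ is again in $\Psi$.

We need two examples. Hoeffding's (1963) inequality states that if independent variables $Y_i$ take values in intervals of lengths $r_i$, then

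$$\mathbb P\Big[\Big|\sum_i(Y_i-EY_i)\Big|>s\Big]\le2\exp\Big(-2s^2\Big/\sum_ir_i^2\Big).\tag{1.3}$$

Hence $2M^2\in\Psi$. Bennett's (1962) inequality is (1.1) with exponent $Mn^{1/2}\int_0^1\log(1+s\lambda)\,ds$, where $\lambda:=M/(n^{1/2}\alpha)$. Since $\log(1+s\lambda)\ge s\log(1+\lambda)$ for $0\le s\le1$, both (1.1) and (1.2) hold for

$$\psi_*(M,n,\alpha):=\tfrac12Mn^{1/2}\log(1+\lambda).\tag{1.4}$$

A class $\mathscr D$ of sets is a *VC class* if for some $N$ it fails to pick out all subsets of any $N$-point set. The least such $N\ge1$ is its index $V(\mathscr D)$. By Sauer's lemma (Sauer, 1972; see also Vapnik and Červonenkis, 1971), if $V(\mathscr D)\le v\le N$, then

$$\mathscr D\text{ has at most }(eN/v)^v\text{ traces on any }N\text{ points}.\tag{1.5}$$

We call $\mathscr F$ a *VC graph class* if the regions $\{(x,t):0\le t\le f(x)\}$, $f\in\mathscr F$, form a VC class.

The main theorem of Alexander (1984), his Theorem 2.8, concerns suitably measurable VC graph classes. For every $\psi\in\Psi$, and $M$ above an explicit threshold, it bounds the tail of the supremum by $16\exp(-(1-\varepsilon)\psi(M,n,\alpha))$. His proof embeds the sample in an array with $m$ points in each of $n$ rows, and resamples one point from each row. The variances of the resampled process are controlled uniformly over $\mathscr F$ by repeated symmetrization, with $m$ doubling at each stage. A further chaining argument, applied to the original process, handles moderate $M$.

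Other approaches give particular exponents. Massart (1986) obtained Hoeffding and Bernstein type bounds for iid observations, also by drawing the sample from a larger one. The standard method today combines Talagrand's (1996) concentration inequality with a separate estimate of the expected supremum; see Klein and Rio (2005) for non-iid observations and Panchenko (2003) for a short derivation from the convex distance inequality. That method rests on concentration for suprema, and does not by itself reach an arbitrary $\psi\in\Psi$. The elementary arguments of Devroye (1982), Catoni (2004) and Portier (2026) leave a shatter coefficient, which grows with $n$, in front of the exponential.

We prove Alexander's theorem in full by one resampling and one chain. Two observations make this possible.

1. The resampling variance need only be controlled for *one* function, namely one at which the original sample deviates. That function is chosen before the rest of the array is drawn, so Chebyshev's inequality suffices. This removes the iteration.
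2. Given the array, the resampled process is subgaussian for the Euclidean distance between arrays. Using this crude bound loses a factor $m$ in the variance. But the loss is recovered by starting the chain at a finer scale, which costs only a multiple of $\log m$ in entropy. Thus the chain needs only (1.3), and moderate and large deviations need not be separated.

The array is Alexander's. Choosing the deviating function first is the symmetrization of Vapnik and Červonenkis (1971). Carrying an empirical variance through a symmetrization is familiar from relative deviation inequalities (Anthony and Shawe-Taylor, 1993; Panchenko, 2003; Catoni, 2004). The chaining and the packing argument of Lemma 2.1 follow Dudley (1978), with graph regions treated as in Pollard (1982). The contribution here is the way these are combined through the two observations above.

## 2. Statement of results.

The graph regions of $\mathscr F$ are *$(v,k)$-constructible* if there are a VC class $\mathscr D$ with $V(\mathscr D)\le v$ and a Boolean operation $\varphi$ such that each region equals $\varphi(D_1,\dots,D_k)$ for some $D_1,\dots,D_k\in\mathscr D$. Every VC graph class has this property with $k=1$. It enters only through the following bound.

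**LEMMA 2.1.** *Suppose the graph regions of $\mathscr F$ are $(v,k)$-constructible. Let $Q$ be a law on $X$ and $0<\delta\le1$. If $f_1,\dots,f_K\in\mathscr F$ satisfy $\int|f_i-f_j|\,dQ>\delta$ for $i\ne j$, then $K\le(9k/\delta)^{2kv}$.*

Let $\xi_{ij}$, $i\le n$, $j\ge1$, be the coordinates of a product space, with $\xi_{ij}$ distributed as $X_i$. We identify $X_i$ with $\xi_{i1}$. The class $\mathscr F$ is *$n$-supremum measurable* if the supremum over $\mathscr F$ of each polynomial of degree at most two in finitely many of the $f(\xi_{ij})$ is measurable. This is one of the two requirements in Alexander's "$n$-deviation measurability"; we do not need the other. Write $\mathbb P^*$ for outer probability and $Lx:=\log(x\vee e)$.

**THEOREM 2.2.** *Let $\mathscr F$ be an $n$-supremum measurable class of functions $0\le f\le1$ with $(v,k)$-constructible graph regions. Let $\psi\in\Psi$, $0<\varepsilon<1$ and $M,\alpha>0$, with $\alpha\ge\sup_{\mathscr F}n^{-1}\sum_i\operatorname{var}f(X_i)$. If*

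$$\psi(M,n,\alpha)\ge\frac{32kv}{\varepsilon}\log\Big(\frac{64k}{\varepsilon}\vee\frac1\alpha\vee\frac{kv}{M^2}\Big),\tag{2.1}$$

*then*

$$\mathbb P^*[\sup\nolimits_{\mathscr F}|\nu_n(f)|>M]\le4\exp(-(1-\varepsilon)\psi(M,n,\alpha)).\tag{2.2}$$

The single condition (2.1) covers both cases of Alexander's theorem.

**THEOREM 2.3** (Alexander, 1984, Theorem 2.8). *Let $\mathscr F,\psi,M,\alpha$ be as in Theorem 2.2, without assuming (2.1), and let $\varepsilon>0$. Then (2.2) holds if either*

$$\text{(i)}\quad M>\frac{64kv}{\varepsilon n^{1/2}}\quad\text{and}\quad\psi(M,n,\alpha)\ge2^9kv\,\varepsilon^{-1}L\Big(\frac nv\vee\frac k\alpha\Big),$$

*or*

$$\text{(ii)}\quad M>2^{14}\varepsilon^{-5/2}kv\,n^{-1/2}L\Big(\frac{\varepsilon n}v\Big)\quad\text{and}\quad M>2^{12}\varepsilon^{-3/2}\big(kv\alpha L(k/\alpha)\big)^{1/2}.$$

The original has 16 in place of 4, and also assumes $M\ge\alpha^{1/2}$ and $n$-deviation measurability. We follow the 1984 statement. We have not seen the text of the published correction to that paper (Alexander, 1987), and our proofs use no result from either. His separate theorems under sup-norm and bracketing entropy conditions are not treated here.

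Theorem 2.2 also gives his Theorem 2.11, with 64 in place of $2^{12}$ in the power of $M$.

**COROLLARY 2.4.** *Let $\mathscr F$ be an $n$-supremum measurable VC graph class of functions $0\le f\le1$, whose graph regions have index $v$. For $M\ge8$,*

$$\mathbb P^*[\sup\nolimits_{\mathscr F}|\nu_n(f)|>M]\le4M^{64v}\exp(-2M^2).$$

## 3. Proofs.

Throughout, $d:=kv$.

**PROOF OF LEMMA 2.1.** Put $u:=K^{1/(2d)}\ge1$ and $N:=\lceil2du/\delta\rceil$, so that $v\le N\le3du/\delta$. Draw $N$ independent points from the product of $Q$ and the uniform law on $[0,1]$. The graph regions of $f_i$ and $f_j$, $i\neq j$, differ on a set of measure greater than $\delta$. So the probability that two of the $K$ regions have the same trace is at most

$$K^2e^{-N\delta}\le(u^2e^{-u})^{2d}<1.$$

Hence some $N$ points carry $K$ distinct traces. The trace of $\varphi(D_1,\dots,D_k)$ is determined by those of $D_1,\dots,D_k$, so (1.5) gives

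$$u^{2d}=K\le(eN/v)^d\le(9ku/\delta)^d.$$

Thus $u\le9k/\delta$. □

The plan for Theorem 2.2 is as follows. We first pass from $\nu_n$ to a resampled process, indexed only by functions of small resampling variance. We then freeze the array, apply (1.1) on one net, and apply (1.3) to the links joining finer nets to it. Every scale is a power of one large number $a$.

**PROOF OF THEOREM 2.2.** Set

$$\psi_0:=\psi(M,n,\alpha),\qquad a:=\exp\Big(\frac{\varepsilon\psi_0}{32d}\Big),\qquad m:=\lceil a^4\rceil\le a^5.$$

Condition (2.1) says exactly that

$$a\ge64k/\varepsilon,\qquad\alpha\ge1/a,\qquad M^2\ge d/a.\tag{3.1}$$

For an $n\times m$ real array $y$ with row means $\bar y_i$, and for $\tau\in\{1,\dots,m\}^n$, define

$$Z_\tau(y):=n^{-1/2}\sum_i(y_{i\tau(i)}-\bar y_i),\qquad W(y):=\frac1{nm}\sum_{i,j}(y_{ij}-\bar y_i)^2,\qquad\|y\|:=\frac1{nm}\sum_{i,j}|y_{ij}|.$$

Write $f(\xi)$ for the array $(f(\xi_{ij}))_{i\le n,\,j\le m}$, and let

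$$T(\xi):=\{f(\xi):f\in\mathscr F,\ W(f(\xi))<(1+2/a)\alpha\},$$

$$B_\tau:=\big[\,|Z_\tau(y)|>(1-2/a)M\text{ for some }y\in T(\xi)\,\big].$$

Each $B_\tau$ is measurable. Indeed, it is the event that some $f(\xi)$ lies in a fixed open set, which is a countable union of open Euclidean balls, and $\inf_{\mathscr F}\sum_{i,j}(f(\xi_{ij})-y_{ij})^2$ is measurable for each center $y$.

*Step 1: resampling.* Fix a value of the first column for which $\sup_{\mathscr F}|\nu_n(f)|>M$, and fix $f$ with $|\nu_n(f)|>M$. Only the other columns are now random. Put $w_{ij}:=f(\xi_{ij})-Ef(X_i)\in[-1,1]$ and

$$R:=\frac1{n^{1/2}m}\sum_i\sum_{j=2}^m w_{ij},\qquad S:=\frac1{nm}\sum_i\sum_{j=2}^m w_{ij}^2.$$

With $\mathbf 1:=(1,\dots,1)$, we have

$$Z_{\mathbf 1}(f(\xi))=(1-1/m)\nu_n(f)-R,\qquad W(f(\xi))\le\frac1{nm}\sum_{i,j}w_{ij}^2\le\frac1m+S.$$

Since $1/m\le1/a$ and $1/m\le\alpha/a$, the event $B_{\mathbf 1}$ occurs whenever $|R|<M/a$ and $S<\alpha+\alpha/a$.

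Now $ER=0$, $\operatorname{var}R\le1/m$ and $ES\le\alpha$. Also $\operatorname{var}S\le\alpha/m$, because $w_{ij}^4\le w_{ij}^2$. By Chebyshev's inequality and (3.1), the probability that one of the two requirements fails is at most

$$\frac{a^2}{mM^2}+\frac{a^2}{m\alpha}\le\frac2a\le\frac14.$$

So $[\sup_{\mathscr F}|\nu_n(f)|>M]$ lies in the measurable set of first columns over which the section of $B_{\mathbf 1}$ has probability at least $3/4$. By Fubini's theorem, that set has probability at most $\frac43\mathbb P(B_{\mathbf 1})$.

Permuting entries within rows changes neither the law of $\xi$ nor $W$ nor the row means. Hence all the $B_\tau$ have the same probability. Let $\Pr$ refer to a uniformly distributed $\tau$, with $\xi$ held fixed. Averaging over $\tau$ gives

$$\mathbb P^*[\sup\nolimits_{\mathscr F}|\nu_n(f)|>M]\le\tfrac43\sup\nolimits_\xi\Pr[\xi\in B_\tau].\tag{3.2}$$

*Step 2: two tail bounds.* Fix $\xi$ and write $T:=T(\xi)$. For $y=f(\xi)\in T$, the variable $Z_\tau(y)$ is the empirical process at $f$ of the independent variables $\xi_{i\tau(i)}$, and its variance is $W(y)<(1+2/a)\alpha$. As $(1-4/a)^2/(1+2/a)\ge1-10/a$, (1.1) and (1.2) give

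$$\Pr[|Z_\tau(y)|>(1-4/a)M]\le2\exp(-(1-10/a)\psi_0).\tag{3.3}$$

Next let $h$ be an array with entries in $[-1,1]$ and $\|h\|\le\delta$. The range $r_i$ of its $i$th row satisfies $r_i^2\le2\sum_jh_{ij}^2$, so $\sum_ir_i^2\le2nm\delta$. By (1.3),

$$\Pr[|Z_\tau(h)|>t]\le2\exp\big(-t^2/(m\delta)\big).\tag{3.4}$$

*Step 3: the chain.* For $j\ge4$, let $T_j$ be a maximal subset of $T$ whose points are more than $a^{-3j}$ apart in $\|\cdot\|$. Apply Lemma 2.1 to the empirical law of the $nm$ points of $\xi$. Since $9k\le a$, we get $|T_j|\le a^{2d(3j+1)}$. In particular,

$$|T_4|\le a^{26d},\qquad|T_{j+1}|\le a^{8dj}\quad(j\ge4).$$

By maximality, each $z\in T_{j+1}$ has a parent $\pi_jz\in T_j$ with $\|z-\pi_jz\|\le a^{-3j}$, and $\bigcup_jT_j$ is dense in $T$. Suppose that

$$|Z_\tau(y)|\le(1-4/a)M\qquad\text{for all }y\in T_4,\tag{3.5}$$

$$|Z_\tau(z-\pi_jz)|\le Ma^{3-j}\qquad\text{for all }j\ge4,\ z\in T_{j+1}.\tag{3.6}$$

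The map $Z_\tau$ is linear and $\sum_{j\ge4}a^{3-j}\le2/a$. Following parents therefore gives $|Z_\tau|\le(1-2/a)M$ on every $T_j$, and by continuity on $T$. So $\xi\in B_\tau$ only if (3.5) or (3.6) fails.

We have $a^{26d}=\exp(26\varepsilon\psi_0/32)$ and $10/a\le5\varepsilon/32$. By (3.3), the probability that (3.5) fails is at most

$$2a^{26d}\exp(-(1-10/a)\psi_0)\le2\exp(-(1-\varepsilon)\psi_0).$$

For a link at level $j$, the exponent in (3.4) is $M^2a^{6-2j}a^{3j}/m\ge da^j\ge jda^2$. Also, (3.1) gives $1\le\psi_0\le\frac12da\log a$, so $\psi_0+8d\log a\le da^2$. The probability that (3.6) fails is therefore at most

$$2\sum_{j\ge4}\exp(8dj\log a-jda^2)\le2\sum_{j\ge4}e^{-j\psi_0}\le e^{-\psi_0}.$$

Thus $\Pr[\xi\in B_\tau]\le3\exp(-(1-\varepsilon)\psi_0)$, and (3.2) gives (2.2). □

**PROOF OF THEOREM 2.3.** The claim is trivial if $\varepsilon\ge1$ or $M\ge n^{1/2}$, so assume neither holds. We verify (2.1).

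Under (i), $64d/\varepsilon<Mn^{1/2}<n$. Hence $64k/\varepsilon\le n/v$ and $d/M^2\le n/d\le n/v$. The logarithm in (2.1) is then at most $L(n/v\vee k/\alpha)$, and (2.1) follows.

Under (ii), we may assume $\alpha\le1$. Indeed, replacing a larger $\alpha$ by 1 does not decrease $\psi$, by (1.2), and it preserves (ii), because $\alpha L(k/\alpha)\ge Lk$ for $\alpha\ge1$. Since (ii) does not involve $\psi$, we may also replace $\psi$ by $\psi\vee\psi_*$.

Now $d/M^2\le1/\alpha$, so the logarithm in (2.1) is at most $\log(64k/(\varepsilon\alpha))\le6\varepsilon^{-1}L(k/\alpha)$. It is thus enough to show that

$$\psi_*(M,n,\alpha)\ge2^8\varepsilon^{-2}d\,L(k/\alpha).\tag{3.7}$$

Let $\lambda=M/(n^{1/2}\alpha)$, as in (1.4). If $\lambda\le1$, then $\psi_*\ge M^2/(4\alpha)$, and the second inequality in (ii) gives (3.7). If $\lambda>1$, then $\log(1+\lambda)\ge\frac12L\lambda$, and the first inequality in (ii) gives

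$$\psi_*\ge2^{12}\varepsilon^{-2}d\,L(\varepsilon n/v)\,L\lambda\ge2^{11}\varepsilon^{-2}d\,L(\varepsilon n\lambda/v).$$

Here we used $Lx\,Ly\ge\frac12L(xy)$. Finally, $\varepsilon n\lambda/v=\varepsilon Mn^{1/2}/(v\alpha)\ge k/\alpha$, so (3.7) holds in this case too. □

**PROOF OF COROLLARY 2.4.** Take $k=1$, $\alpha=1/4$, $\psi=2M^2$ and $\varepsilon=32vM^{-2}\log M$. The right side of (2.2) is then $4M^{64v}\exp(-2M^2)$, and we may assume $\varepsilon<1$. Since $\log M>2$, each of $64/\varepsilon$, $4$ and $v/M^2$ is at most $M^2$. The right side of (2.1) is therefore at most $64v\varepsilon^{-1}\log M=2M^2$, and Theorem 2.2 applies. □
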